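\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zLP}{z_{\mathrm{LP}}}
\allowdisplaybreaks

\title{Sparse Generator Subadditive Functions for Random Set Partitioning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator subadditive function is evaluated by solving a packing problem, from which every column (or conic block) of nonnegative reduced cost can be deleted. We ask how many columns must be kept if the function is to be dual optimal. For set partitioning with $m$ rows and all $\binom md$ columns of a fixed size $d\ge3$, the worst-case answer is $\Theta(m^d)$. We prove that for independent random costs, with high probability, an explicit generator function is optimal and keeps only $O(m\log m)$ columns. The same function is optimal for any polynomial number of prescribed dense right-hand sides. For exponential costs, the order $m\log m$ is best possible for constant multipliers, and for arbitrary multipliers when there are $m$ random right-hand sides. If moreover $d\ge4$, every optimal multiplier keeps $\Omega(m)$ columns, while fixing variables by linear programming bounds leaves $\Theta(m^2)$. The upper bound extends to axial assignment and to a class of conic programs with block structure.
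\end{abstract}

\section{Introduction}\label{sec:intro}

We study the set partitioning problem
\begin{equation}\label{eq:IP}
\begin{aligned}
z^*:=\min &\hspace{0.5em} c^Tx\\
\mathrm{s.t.} &\hspace{0.5em} Ax=\one\\
&\hspace{0.5em} x\in\zz_+^n,
\end{aligned}
\end{equation}
where $c\in\rr^n_+$ and $A\in\{0,1\}^{m\times n}$ has no zero column. We identify a column with its support $e\subseteq V:=\{1,\dots,m\}$. For $W\subseteq V$ and $\alpha\in\rr^m$, we write $\one_W$ for the indicator vector of $W$ and $\alpha(W):=\sum_{v\in W}\alpha_v$.

The subadditive dual of~\eqref{eq:IP} maximizes $f(\one)$ over the subadditive functions $f:\rr^m_+\to\rr$ with $f(0)=0$ and $f(\one_e)\le c_e$ for every column $e$. Klabjan showed that it suffices to search among the \emph{generator subadditive functions}
\begin{equation}\label{eq:gen}
F_\alpha(\omega):=\alpha^T\omega-\max\left\{(A^T\alpha-c)^Tx:\ Ax\le\omega,\ x\in\zz^n_+\right\},\qquad \alpha\in\rr^m.
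\end{equation}

\begin{prop}[\cite{Klabjan2007,CM}]\label{prop:klabjan}
Every $F_\alpha$ is feasible for the subadditive dual, and if~\eqref{eq:IP} is feasible, then $F_\alpha(\one)=z^*$ for some $\alpha$. The maximum in~\eqref{eq:gen} is unchanged if we keep only the columns in
\[
E(\alpha):=\{e:\ \alpha(e)>c_e\}.
\]
\end{prop}

Angulo, Kocuk and Mor\'an~\cite{AKM} carried generator functions over to mixed-integer programs (MIPs) over monoids, and extended this deletion rule to conic blocks.

\begin{prop}[\cite{AKM}]\label{prop:AKM}
Suppose that the variables of an equality-constrained conic MIP split into blocks, and that block $\ell$ has cone $K^\ell$, constraint matrix $B^\ell$ and cost vector $q^\ell$. If $q^\ell-(B^\ell)^T\alpha$ and all rows of $B^\ell$ belong to the dual cone $K^\ell_*$, then block $\ell$ can be omitted in the evaluation of $F_\alpha$.
\end{prop}

Since~\eqref{eq:gen} is itself an integer program, the appeal of generator functions as certificates rests on these rules. But optimality pushes $\alpha$ up, and a larger $\alpha$ deletes fewer columns. This raises the question that we address: \emph{how small can $E(\alpha)$ be when $F_\alpha$ is optimal?} Klabjan~\cite{Klabjan2004} found small sets in experiments on set partitioning, and semi-Lagrangian relaxation~\cite{BTV} exploits the same effect. We know of no theorem that explains it. In the worst case a constant fraction of the columns must be kept (Section~\ref{sec:worst}), so we turn to random costs.

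\begin{dfn}[Random set partitioning]\label{def:model}
Fix $d\ge3$ and let $m=dN$. The columns are the $n=\binom md$ subsets of $V$ of size $d$. Their costs are independent, with a common continuous distribution function $\Phi$ such that $\Phi(0)=0$ and $\Phi(t)/t\to1$ as $t\downarrow0$.
\end{dfn}

Uniform and exponential costs are examples, and any other positive finite limit of $\Phi(t)/t$ is handled by rescaling. Throughout, $m$ is sufficiently large, constants may depend on $d$ and $\Phi$, and \emph{whp} means with probability tending to one as $m\to\infty$. We put $\sigma:=m^{1-d}$ and $D:=\binom{m-1}{d-1}$, so that $n=ND$.

For this model, Johansson, Kahn and Vu~\cite{JKV} proved that whp the $O(m\log m)$ cheapest columns contain \emph{some} partition. Frankston, Kahn, Narayanan and Park~\cite{FKNP} proved that $z^*=\Theta(m\sigma)$; see also~\cite{LD} on the cost of completing a partial solution. The usual exact penalty argument (see, e.g., \cite{FAS,BNP}) takes a multiplier as large as the integrality gap, and with the bound of~\cite{FKNP} it keeps $O(m^2)$ columns. Much stronger reductions are known in two other settings. With a fixed number of rows, the gap is small and reduced-cost fixing is effective~\cite{DF}. In the bipartite assignment problem, short alternating paths show that the optimum uses only edges of cost $O(\log m/m)$~\cite{FS}. Neither argument applies here. The gap is a constant fraction of $z^*$, at least for $d\ge4$, and inserting a column that covers one missing row typically uncovers $(d-1)^2$ others.

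Our results are the following. The last two concern exponential costs.
\begin{itemize}
\item Sparse optimal generator functions: Theorem~\ref{thm:main} gives a constant multiplier that is optimal and has $|E(\alpha)|=O(m\log m)$. In particular, the $O(m\log m)$ cheapest columns contain the \emph{optimal} partition and certify it. The same multiplier serves polynomially many right-hand sides.
\item Lower bounds: Theorem~\ref{thm:log} shows that the order $m\log m$ is necessary for constant multipliers, and for all multipliers when there are $m$ random right-hand sides. Theorem~\ref{thm:linear} shows that for $d\ge4$ every optimal multiplier for~\eqref{eq:IP} keeps $\Omega(m)$ columns.
\item Comparison with linear programming: Theorem~\ref{thm:LP} shows that for $d\ge4$, fixing variables by linear programming bounds leaves $\Theta(m^2)$ columns, even when $z^*$ is known.
\end{itemize}
For one right-hand side and unrestricted multipliers, the bounds thus differ by a factor $\log m$ when $d\ge4$, and we prove no lower bound when $d=3$. The results concern the size of the packing problem, not the time needed to solve it.

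Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ill} contains the worst-case example and the extensions.

\section{Sparse generator functions for random set partitioning}\label{sec:upper}

We first reduce the optimality of a constant multiplier to a bound on the cost of enlarging a packing. We then prove that bound by showing that the uncovered rows of an optimal packing can be moved cheaply to many other positions.

\subsection{Generator functions and the cost of packings}

A \emph{packing} is a set $M$ of pairwise disjoint columns, and $c(M):=\sum_{e\in M}c_e$. Let $z_k(W)$ be the least cost of a packing of $k$ columns contained in $W$, and let $z_k:=z_k(V)$. If $d$ divides $|W|$, let $z(W)$ be the least cost of a partition of $W$, and let $M_W$ be the optimal partition, which is almost surely unique. We say that $\alpha$ is \emph{optimal for $W$} if $F_\alpha(\one_W)=z(W)$. Formula~\eqref{eq:gen} reads
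\begin{equation}\label{eq:penalty}
F_\alpha(\one_W)=\min\Big\{c(M)+\alpha\Big(W\setminus\bigcup_{e\in M}e\Big):\ M\text{ is a packing in }W\Big\}.
\end{equation}
For a constant multiplier $\alpha=(\theta/d)\one$, we have $E(\alpha)=\{e:c_e<\theta\}$ and
\begin{equation}\label{eq:constant}
F_\alpha(\one_W)=\min_{0\le k\le |W|/d}\big\{z_k(W)+\theta\,(|W|/d-k)\big\}.
\end{equation}

We use one result from the literature. A nonempty family $\cH$ of subsets of a finite set $X$ is \emph{$\kappa$-spread} if every $J\subseteq X$ is contained in at most $\kappa^{-|J|}|\cH|$ of its members.

\begin{thm}[{\cite[Theorem 1.7 and Claim 6.1 in the arXiv version]{FKNP}}]\label{thm:FKNP}
For every $a>0$ there are $K_0$ and $\ell_0$ with the following property. Let $\cH$ be a $\kappa$-spread family of $\ell$-subsets of $X$, with $\ell\ge\ell_0$ and $\kappa\ge\log^3\ell$. If $\xi_e$, $e\in X$, are independent and uniform on $[0,1]$, then
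\[
\PP\Big(\min_{H\in\cH}\sum_{e\in H}\xi_e>K_0\ell/\kappa\Big)\le\ell^{-a}.
\]
\end{thm}

\begin{lem}\label{lem:apriori}
For every $a>0$ there is $K\ge1$ such that $\PP(z^*>KN\sigma)\le m^{-a}$.
\end{lem}
\begin{proof}
A uniformly random partition of $V$ contains $j$ given disjoint columns with probability
\[
\prod_{i=0}^{j-1}\binom{d(N-i)-1}{d-1}^{-1}\le\prod_{i=0}^{j-1}(N-i)^{1-d}\le(N/\mathrm e)^{-(d-1)j}.
\]
So the partitions form an $(N/\mathrm e)^{d-1}$-spread family. Apply Theorem~\ref{thm:FKNP} with exponent $a+1$ to $\xi_e:=\Phi(c_e)$. With probability at least $1-m^{-a}$, some partition has $\xi$-weight $O(N\sigma)$. Since $N\sigma\to0$ and $\Phi(t)/t\to1$, each of its columns satisfies $c_e\le2\xi_e$.
\end{proof}

\subsection{Nearly optimal solutions of random minimization problems}

In this subsection, $\cH$ is an arbitrary nonempty family of $k$-subsets of a finite set $X$, with $k\ge1$, and the costs $c_e$, $e\in X$, are independent with distribution function $\Phi$. Define
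\[
\nu:=\min_{H\in\cH}c(H),\qquad
\nu^e:=\min_{H\in\cH,\ e\in H}c(H\setminus\{e\}),\qquad
S(t):=\{e\in X:\nu^e\le t\},
\]
with $\min\emptyset=+\infty$. Thus $S(t)$ consists of the elements that, if they were free, would lie in a solution of cost at most $t$. By our assumption on $\Phi$, we can fix $\beta_0>0$ such that for $0<\beta\le\beta_0$,
\begin{equation}\label{eq:beta}
\frac\beta2\le\Phi(\beta)\le2\beta\,(1-\Phi(\beta))
\qquad\text{and}\qquad
\Phi(\beta)\le\frac18\big(\Phi(10\beta)-\Phi(\beta)\big).
\end{equation}

The next lemma is the main step. It says that $S(t)$ is very likely to be large once $t$ slightly exceeds the optimum. The proof varies one cost at a time, as in isolation arguments~\cite{BV}, which establish the opposite kind of statement: that the optimum has no very close competitor.

\begin{lem}\label{lem:near}
Let $0<\beta\le\beta_0$. For every integer $r\ge0$, the event
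\[
B_r:=\Big\{\nu+10r\beta\le\frac{k\beta}2\quad\text{and}\quad|S(\nu+10r\beta)|\le\frac{k}{16\beta}\Big\}
\]
has probability at most $2^{-r}$.
\end{lem}
\begin{proof}
Let $\nu^{-e}$ be the least cost of a member of $\cH$ avoiding $e$, and let $M:=\{e:\nu^e+c_e<\nu^{-e}\}$. Almost surely, $M$ is the unique optimal solution. We claim that for every $e\in X$,
\begin{equation}\label{eq:switch}
\PP(B_{r+1},\,e\in M,\,c_e\le\beta)\le\frac18\,\PP(B_r,\,e\in M)+2\beta\,\PP\big(B_r,\,e\in S(\nu)\big).
\end{equation}
We prove this conditionally on all costs other than $c_e$. These determine $\nu^e$ and $\nu^{-e}$, and the optimum at $c_e=x$ is $\nu(x)=\min\{\nu^e+x,\nu^{-e}\}$. The left-hand side is at most $\Phi(\beta)$. It is zero unless $B_{r+1}$ holds and $e\in M$ at some value $c_e=x\in[0,\beta]$. Fix such an $x$, so that $\nu(x)=\nu^e+x$.

For each fixed $t$, raising $c_e$ can only shrink $S(t)$. Hence $B_r$ holds at every value $c_e=x'>\beta$ such that
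\begin{equation}\label{eq:raise}
\nu(x')\le\nu(x)+10\beta.
\end{equation}
There are two cases.
\begin{itemize}
\item $\nu^{-e}>\nu^e+10\beta$: For every $x'\in(\beta,10\beta]$ we have $e\in M$ and $\nu(x')=\nu^e+x'$, so~\eqref{eq:raise} holds. The first term on the right of~\eqref{eq:switch} is then at least $\frac18(\Phi(10\beta)-\Phi(\beta))\ge\Phi(\beta)$.
\item $\nu^{-e}\le\nu^e+10\beta$: For every $x'>\beta$ we have $\nu(x')\le\nu^{-e}\le\nu(x)+10\beta$, so~\eqref{eq:raise} holds. Also $\nu^e\le\nu(x)\le\nu(x')$, so $e\in S(\nu)$. The second term is then at least $2\beta(1-\Phi(\beta))\ge\Phi(\beta)$.
\end{itemize}
This proves~\eqref{eq:switch}. On $B_{r+1}$ we have $c(M)\le k\beta/2$, so at least $k/2$ elements of $M$ cost at most $\beta$. On $B_r$ we have $|S(\nu)|\le k/(16\beta)$. Summing~\eqref{eq:switch} over $e$ gives
\[
\frac k2\,\PP(B_{r+1})\le\frac k8\,\PP(B_r)+\frac k8\,\PP(B_r),
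\]
and the lemma follows by induction.
\end{proof}

\subsection{Strong duality with few columns}

We now apply Lemma~\ref{lem:near} to packings. The exchange of one row for another in the proof below is adapted from~\cite{JKV}, where it is used to compare numbers of perfect matchings. We write $Z-u+v$ for $(Z\setminus\{u\})\cup\{v\}$.

\begin{prop}[Marginal costs]\label{prop:marginal}
For every $a>0$ there is $C_1$ such that, with probability at least $1-m^{-a}$,
\[
z^*-z_k\le C_1(N-k)\,\sigma\log m\qquad\text{for all }k=0,\dots,N.
\]
\end{prop}
\begin{proof}
Take $K$ from Lemma~\ref{lem:apriori} with exponent $a+1$, and set
\begin{gather*}
\beta:=8K\sigma,\qquad \rho:=\frac1{512Kd},\qquad \rho':=\frac{\rho^{d-1}}{(d-1)!},\\
r:=\lceil(a+d+4)\log_2m\rceil,\qquad \tau:=\frac{2r\sigma}{\rho'},\qquad \Delta:=10r\beta+\tau.
\end{gather*}
Then $\Delta=O(\sigma\log m)$, so for large $m$ we have $\beta,\tau\le\beta_0$ and $d\Delta\le KN\sigma$. By~\eqref{eq:beta}, for any fixed set of at least $\rho'm^{d-1}$ columns,
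\begin{equation}\label{eq:cheap}
\PP(\text{all of them cost more than }\tau)\le\exp(-\rho'm^{d-1}\tau/2)\le2^{-r}.
\end{equation}

For $N/2\le k\le N-1$ and a column $Z$, define $w_k(Z):=z_k(V\setminus Z)$ and
\[
\cS_k(Z):=\big\{\text{columns }e\subseteq V\setminus Z:\ z_{k-1}(V\setminus(Z\cup e))\le w_k(Z)+10r\beta\big\}.
\]
Let $R_k(Z)$ be the set of rows that lie in at least $\rho m^{d-1}$ members of $\cS_k(Z)$. For a row $u$, let $\cT_k(u)$ consist of the $\lceil\rho'm^{d-1}\rceil$ columns containing $u$ with the smallest values of $w_k$, with ties broken in a fixed order. For any given $k,Z,u,v$, each of the following statements fails with probability at most $2^{-r}$.
\begin{itemize}
\item[(a)] If $w_k(Z)+10r\beta\le2KN\sigma$, then $|\cS_k(Z)|\ge2\rho m^d$.
\item[(b)] If $u\in Z$ and $v\in R_k(Z)$, then some $e\in\cS_k(Z)$ containing $v$ has $c_{e-v+u}\le\tau$.
\item[(c)] Some column in $\cT_k(u)$ costs at most $\tau$.
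\end{itemize}
For (a), apply Lemma~\ref{lem:near} to the packings of $k$ columns in $V\setminus Z$, and note that $k\beta/2\ge2KN\sigma$ and $k/(16\beta)\ge2\rho m^d$. For (b), condition on the costs of the columns disjoint from $Z$, which determine $\cS_k(Z)$. The columns $e-v+u$ are distinct and meet $Z$, and $\rho\ge\rho'$, so~\eqref{eq:cheap} applies. For (c), condition on the costs of the columns avoiding $u$, which determine $\cT_k(u)$, and use~\eqref{eq:cheap} again.

By a union bound, all these statements and the inequality $z^*\le KN\sigma$ hold except with probability at most $3m^{d+3}2^{-r}+m^{-a-1}\le m^{-a}$. Assume that they hold, and fix $k$ with $N/2\le k\le N-1$.

Suppose that $Z$ satisfies the hypothesis of (a). Counting the members of $\cS_k(Z)$ through their rows gives
\begin{equation}\label{eq:degree}
2\rho m^d\le|\cS_k(Z)|\le|R_k(Z)|\,m^{d-1}+m\cdot\rho m^{d-1},
\end{equation}
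so $|R_k(Z)|\ge\rho m$. Given $u\in Z$ and $v\in R_k(Z)$, take $e$ from (b) and add the column $e-v+u$ to a cheapest packing of $k-1$ columns in $V\setminus(Z\cup e)$. The result is a packing of $k$ columns that avoids $Z-u+v$. Therefore
\begin{equation}\label{eq:move}
w_k(Z-u+v)\le w_k(Z)+\Delta\qquad\text{for all }u\in Z,\ v\in R_k(Z).
\end{equation}

Let $Z_0=\{u_1,\dots,u_d\}$ consist of rows left uncovered by a cheapest packing of $k$ columns. Then $w_k(Z_0)=z_k\le z^*\le KN\sigma$. For $i=1,\dots,d-1$, choose any $v_i\in R_k(Z_{i-1})$ and put $Z_i:=Z_{i-1}-u_i+v_i$. By induction, using $d\Delta\le KN\sigma$ and~\eqref{eq:move}, each $Z_{i-1}$ satisfies the hypothesis of (a) and $w_k(Z_i)\le z_k+i\Delta$. There are at least $(\rho m)^{d-1}$ sequences of choices, and each column $Z_{d-1}=\{v_1,\dots,v_{d-1},u_d\}$ arises from at most $(d-1)!$ of them.

Hence at least $\rho'm^{d-1}$ columns $Z$ containing $u_d$ satisfy $w_k(Z)\le z_k+(d-1)\Delta$. In particular, every member of $\cT_k(u_d)$ does. By (c), one such member $Z$ has $c_Z\le\tau$, and so
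\[
z_{k+1}\le w_k(Z)+c_Z\le z_k+d\Delta.
\]
Summing these inequalities gives $z^*-z_k\le(N-k)\,d\Delta$ for $k\ge N/2$. For $k<N/2$, the same bound follows from $z^*\le KN\sigma\le2K\sigma(N-k)$.
\end{proof}

\begin{thm}[Sparse optimal generator functions]\label{thm:main}
For every $a>0$ there is $C$ such that the following holds in the model of Definition~\ref{def:model}. Let $\mathcal F$ be a family of at most $m^a$ subsets of $V$, chosen independently of the costs, whose sizes are multiples of $d$ and at least $m/3$. Let
\[
\theta:=\frac{C\log m}{m^{d-1}}\qquad\text{and}\qquad\alpha:=\frac\theta d\,\one.
\]
Then, with probability at least $1-m^{-a}$,
\[
|E(\alpha)|\le Cm\log m\qquad\text{and}\qquad F_\alpha(\one_W)=z(W)\ \text{ for all }W\in\mathcal F.
\]
On the same event, for each $W\in\mathcal F$, the partition $M_W$ lies in $E(\alpha)$ and is the unique maximizer in~\eqref{eq:gen} at $\omega=\one_W$.
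\end{thm}
\begin{proof}
Take $C_1$ from Proposition~\ref{prop:marginal} with exponent $2a+1$, and let $C:=3^{d-1}C_1+1$. The columns inside a set $W\in\mathcal F$ form an instance of the same model with $|W|\ge m/3$ rows. Hence, except with probability $m^a(m/3)^{-2a-1}=O(m^{-a-1})$,
\[
z(W)<z_k(W)+\theta\,(|W|/d-k)\qquad\text{for all }W\in\mathcal F\text{ and }k<|W|/d.
\]
By~\eqref{eq:penalty} and~\eqref{eq:constant}, $\alpha$ is optimal for $W$ and $M_W$ is the unique maximizer. For $e\in M_W$ and $k=|W|/d-1$, we have $z_k(W)\le z(W)-c_e$, which gives $c_e<\theta$.

Finally, $|E(\alpha)|$ is binomial with mean $n\Phi(\theta)\le2n\theta\le\frac C3m\log m$. By the Chernoff bound, it exceeds $Cm\log m$ with probability $\exp(-\Omega(m))$.
\end{proof}

The multiplier does not depend on the instance, and success can be checked. One solves the packing problem with weights $\theta-c_e$ over the columns with $c_e<\theta$. If the solution covers every row, then it is optimal for~\eqref{eq:IP}, and $F_\alpha$ proves it.

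\section{Lower bounds for exponential costs}\label{sec:lower}

Throughout this section the costs are exponential with mean one. Taking $M=\emptyset$ and $M=M_W\setminus\{e\}$ in~\eqref{eq:penalty} shows that any $\alpha$ that is optimal for $W$ satisfies
\begin{equation}\label{eq:necessary}
\alpha(W)\ge z(W)\qquad\text{and}\qquad\alpha(e)\ge c_e\ \text{ for all }e\in M_W.
\end{equation}

\subsection{The logarithmic factor}

\begin{thm}[Sharpness]\label{thm:log}
Let $d\ge3$.
\begin{enumerate}
\item Whp, every constant multiplier that is optimal for $V$ has $|E(\alpha)|\ge(1-o(1))N\log m$.
\item Let $W_1,\dots,W_m$ be uniformly random subsets of $V$ of size $d\lceil N/2\rceil$, independent of each other and of the costs. Then
\[
\EE\,\min\big\{|E(\alpha)|:\ \alpha\in\rr^m\text{ is optimal for }W_1,\dots,W_m\big\}=\Theta(m\log m).
\]
\end{enumerate}
\end{thm}
\begin{proof}
For the first assertion, fix $\varepsilon\in(0,1)$ and let $t:=(1-\varepsilon)(\log m)/D$. Call a row isolated if all its columns cost more than $t$. A given row is isolated with probability $p=m^{\varepsilon-1}$, and two given rows are both isolated with probability $p^2\exp\big(t\binom{m-2}{d-2}\big)=(1+o(1))p^2$. By Chebyshev's inequality, whp some row is isolated. Then~\eqref{eq:necessary} forces $\theta>t$ whenever $(\theta/d)\one$ is optimal. Whp, $(1-\varepsilon+o(1))N\log m$ columns cost at most $t$. As $\varepsilon$ is arbitrary, the assertion follows.

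In the second assertion, the minimum exists because a large constant multiplier is optimal for every $W_i$. The upper bound is Theorem~\ref{thm:main} with $a=d$. For the lower bound, note that any $m+1$ columns are linearly dependent. So, almost surely, no $\alpha$ satisfies $\alpha(e)=c_e$ for more than $m$ columns. By~\eqref{eq:necessary}, the minimum is at least $|U|-m$, where $U:=\bigcup_iM_{W_i}$. It remains to show that $\EE|U|=\Omega(m\log m)$.

For a set $W$ of size $d\lceil N/2\rceil$ and a column $e\subseteq W$, let $\pi$ be the probability that $e\in M_W$ when $c_e$ is replaced by $0$. By symmetry, $\pi$ does not depend on $W$ or $e$. By Lemma~\ref{lem:apriori}, there is a constant $K'$ such that $z(W)\le K'N\sigma$ with probability at least $1/2$. In that case at least $N/4$ columns of $M_W$ cost at most $4K'\sigma$. A column of $M_W$ stays in $M_W$ when its cost is lowered, so $N/8\le n\cdot4K'\sigma\cdot\pi$. Hence $\pi\ge1/(32K'd)$.

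Fix a column $e$ and a row $u\in e$, and condition on $c_e=t$, where $t\le t_0:=(\log m)/(4D)$. Let $J$ be the set of other columns that contain $u$ and cost at most $t$. By Markov's inequality, $|J|\le\frac12\log m$ with probability at least $1/2$. Suppose that this holds, and pick a row outside $e$ from each member of $J$. A given $W_i$ contains $e$ and misses all these rows with probability at least $3^{-d-|J|}\ge3^{-d}m^{-0.55}$. Altogether, with probability at least $1/3$, some $W_i$ contains $e$ and contains no member of $J$.

Condition also on $J$ and on $W_1,\dots,W_m$, and take the first such $i$. Subtract $t$ from the cost of every column in $W_i$ that contains $u$. This does not change $M_{W_i}$. Now $e$ has cost $0$ and, by memorylessness, the other columns in $W_i$ have independent exponential costs of mean one. So $e\in M_{W_i}$ with conditional probability $\pi$, and
\[
\EE|U|\ge n\,\big(1-\exp(-t_0)\big)\,\frac\pi3=(1+o(1))\frac{\pi}{12}\,N\log m.\qedhere
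\]
\end{proof}

\subsection{Arbitrary multipliers and the linear relaxation}

Let $\zLP(W)$ be the value of the linear relaxation with right-hand side $\one_W$. We first separate $\zLP(V)$ from $z^*$. The upper estimate is a tail version of the bound of Dyer, Frieze and McDiarmid~\cite{DFM}, and uses their idea of conditioning on the optimal basis.

\begin{lem}\label{lem:gap}
We have $\PP\big(\zLP(V)\ge1.5\,m/D\big)\le\exp(-m/11)$. If $d\ge4$, then whp $z^*>1.8\,m/D$.
\end{lem}
\begin{proof}
The matrix $A$ has full row rank, and $Ax=\one$ has the positive solution $x_e=1/D$. So we can choose a feasible right-hand side $b'$ near $\one$ such that every basis that is feasible for $b'$ is nondegenerate for $b'$ and feasible for $\one$. Let $\mathcal B$ be the set of these bases. For $B\in\mathcal B$, let $y^B$ solve $y(e)=c_e$, $e\in B$. For almost every $c$, exactly one $B\in\mathcal B$ satisfies $y^B(e)\le c_e$ for all $e$. Call the corresponding vector $y^*$. Then $\zLP(V)=y^*(V)$.

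Put $\Lambda(y):=\sum_e\max\{y(e),0\}$. Let the costs be exponential with an arbitrary rate $s>0$. Summing the probabilities of the bases, and integrating out the nonbasic costs, we get
\[
1=\sum_{B\in\mathcal B}\int_{\rr_+^B}s^m\exp\big(-s\Lambda(y^B)\big)\,\mathrm dc_B.
\]
For costs of rate one, this identity says that $\EE\exp\big((1-s)\Lambda(y^*)\big)=s^{-m}$. Moreover, $D\zLP(V)=\sum_ey^*(e)\le\Lambda(y^*)$. Markov's inequality with $s=2/3$ bounds the probability in the first claim by $1.5^m\exp(-m/2)\le\exp(-m/11)$.

For the second claim, there are $m!/(N!\,d!^N)$ partitions, and each costs at most $t$ with probability at most $t^N/N!$. For $t=1.8\,m/D$, Stirling's formula shows that the product of these two numbers is $\big(1.8\,d\exp(2-d)+o(1)\big)^N$. Finally, $1.8\,d\exp(2-d)<0.98$ for $d\ge4$.
\end{proof}

\begin{thm}[Arbitrary multipliers]\label{thm:linear}
Let $d\ge4$. There is $\varepsilon>0$ such that, whp, every $\alpha\in\rr^m$ that is optimal for $V$ has $|E(\alpha)|>\varepsilon m$.
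\end{thm}
\begin{proof}
Let $L:=\log(16d)$. By the Chernoff bound, whp every row lies in at most $D/(8d)$ columns of cost at least $L$. Let $\mathcal G$ be the event that this holds and that some $\alpha$ satisfies $\alpha(V)\ge1.8\,m/D$ and $|E(\alpha)|\le\varepsilon m$. By~\eqref{eq:necessary} and Lemma~\ref{lem:gap}, it suffices to prove that $\PP(\mathcal G)\to0$.

We first bound the entries of such an $\alpha$. Let $\mu=\alpha_u>0$ be the largest one. Over the columns $e$ containing $u$, the quantity $\alpha(e)$ is at most $d\mu$ and has average
\[
\mu+\frac{d-1}{m-1}\big(\alpha(V)-\mu\big)\ge\frac34\mu.
\]
So at least $D/(4d)$ of these columns have $\alpha(e)>\mu/2$. If $\mu>2L$, then at least $D/(8d)>\varepsilon m$ of them lie in $E(\alpha)$, which is a contradiction. Thus $\alpha(e)\le2dL$ for every column $e$.

Following Walkup's splitting idea~\cite{Walkup}, write $c_e=\min\{c'_e,c''_e\}$, where $c'_e$ and $c''_e$ are independent exponential variables of rates $5/6$ and $1/6$. Given $c$, the variables $c'_e$ are independent, and each is at least $2dL$ with probability at least $p:=\exp(-2dL)/6$. For $c\in\mathcal G$, choose $\alpha$ as above. With conditional probability at least $p^{\varepsilon m}$, we have $c'_e\ge2dL$ for all $e\in E(\alpha)$. In that case $\alpha(e)\le c'_e$ for every column, so the linear relaxation with costs $\frac56c'$ has value at least $1.5\,m/D$. These costs are exponential with mean one, and Lemma~\ref{lem:gap} gives
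\[
\PP(\mathcal G)\,p^{\varepsilon m}\le\exp(-m/11).
\]
The choice $\varepsilon:=1/(22\log(1/p))$ completes the proof.
\end{proof}

Reduced-cost fixing with a dual feasible vector $y$ deletes a column $e$ when $y(V)+c_e-y(e)>z^*$. Since $y(V)-y(e)\le\zLP(V\setminus e)$, no choice of $y$ deletes a column of the set
\[
P:=\{e:\ c_e+\zLP(V\setminus e)\le z^*\}.
\]
These are the columns that survive even if we solve a separate relaxation with $x_e=1$ for each $e$.

\begin{thm}[Fixing by linear programming]\label{thm:LP}
If $d\ge4$, then whp $|P|=\Theta(m^2)$.
\end{thm}
\begin{proof}
Apply the first part of Lemma~\ref{lem:gap} to each of the $n$ sets $V\setminus e$. By a union bound, whp $\zLP(V\setminus e)\le1.6\,m/D$ for all $e$. Together with the second part and Lemma~\ref{lem:apriori}, this shows that whp
\[
\{e:\ c_e\le0.2\,m/D\}\subseteq P\subseteq\{e:\ c_e\le KN\sigma\}.
\]
The sizes of the two outer sets are binomial with means $\Theta(m^2)$.
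\end{proof}

\section{Illustrations and extensions}\label{sec:ill}

\subsection{A worst-case example}\label{sec:worst}

We show that some assumption on the costs is needed. Keep all $\binom md$ columns, choose $V_1\subseteq V$ whose size is the odd one of $N$ and $N+1$, and let $c_e\in\{0,1\}$ be the parity of $|e\cap V_1|$. Every partition uses a column of cost $1$. If $Z$ is such a column, then $V\setminus Z$ can be partitioned into columns with zero or two rows in $V_1$. Hence $z^*=1$ and, by~\eqref{eq:penalty}, an optimal $\alpha$ has $\alpha(Z)\ge1$ whenever $c_Z=1$.

Now take two disjoint columns $e$ and $e'$, each with exactly two rows in $V_1$. Their union splits into two columns with one and three rows in $V_1$. Thus $\alpha(e)+\alpha(e')\ge2$, and one of $e,e'$ lies in $E(\alpha)$. There are $\Theta(m^d)$ columns with two rows in $V_1$, and those outside $E(\alpha)$ intersect pairwise, so they number at most $dD$. Therefore every optimal $\alpha$ has $|E(\alpha)|=\Theta(m^d)$.

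\subsection{Other sets of columns}

\subsubsection{Randomly chosen columns}

Let $\theta$ be as in Theorem~\ref{thm:main} for uniform costs and $\mathcal F=\{V\}$. Suppose that each $d$-subset is a column independently with probability $p\ge\theta$, and that the costs are uniform on $[0,1]$. After multiplying the costs by $p$, this is the uniform model of Definition~\ref{def:model} with the columns of cost above $p$ removed. On the event of Theorem~\ref{thm:main}, the removal affects neither $E(\alpha)$ nor $M_V$. So $\alpha/p$ is optimal for the original costs and keeps at most $Cm\log m$ columns, whatever the value of $p$.

\subsubsection{Axial assignment}

In the $d$-dimensional axial assignment problem, $V$ is split into $d$ classes of size $N$, and the columns are the $N^d$ sets with one row from each class. Theorem~\ref{thm:main} holds here for sets $W$ that meet all classes equally. Indeed, a random partition contains $j$ given disjoint columns with probability $\prod_{i<j}(N-i)^{1-d}$, so Lemma~\ref{lem:apriori} is unchanged. In the proof of Proposition~\ref{prop:marginal}, we take $Z_0$ to be a column and exchange $u$ only for rows $v$ of the same class. Each member of $\cS_k(Z)$ has a row in that class, so~\eqref{eq:degree} remains true with $R_k(Z)$ restricted to it. The rest of the argument is the same.

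\subsection{A conic MIP with block structure}

Let $K\subseteq\rr\times\rr^p$ be a closed, convex, full-dimensional cone whose nonzero points have a positive first coordinate. Attach a block to each $d$-subset $e$ of $V$, with independent and identically distributed cost vectors $q_e\in K_*$, and form the program
\[
\min\Big\{\sum_eq_e^T(x_e,y_e):\ \sum_ex_e\one_e=\one,\quad(x_e,y_e)\in K\cap(\zz\times\rr^p)\ \text{ for all }e\Big\}.
\]
Put $c_e:=\min\{q_e^T(1,y):(1,y)\in K\}$. Minimizing over the continuous variables turns this program into~\eqref{eq:IP}, and its generator functions into~\eqref{eq:gen}. The rows of each block are $(0,0)$ or $(1,0)$, and both belong to $K_*$. Moreover, $q_e-\alpha(e)(1,0)\in K_*$ if and only if $\alpha(e)\le c_e$. Thus Proposition~\ref{prop:AKM} keeps exactly the blocks in $E(\alpha)$.

If the distribution of $c_e$ satisfies Definition~\ref{def:model} up to scaling, then whp an optimal generator function keeps $O(m\log m)$ of the $\binom md$ blocks. For example, let $K=\{(x,y):x\ge\|y\|_2\}$, and let $q_e$ be uniform on the part of $K_*=K$ where the first coordinate is at most $1$. Then $\PP(c_e\le t)=1-(1-t)^{p+1}$ for $t\in[0,1]$, so the condition holds.

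\end{document}
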